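\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Prob}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Maximal Learning with Costly Observation:\\ A Short Proof without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Song's model of social learning, agents take turns guessing a binary state. After seeing a private signal, each may pay a fixed positive cost to observe a limited number of predecessors of her choice. Suppose that private beliefs are strong: some signals in favor of each state make even perfect information not worth this cost. Song's main theorem says that society then reaches its highest possible limiting accuracy exactly when the number of actions an agent may observe tends to infinity. I give a short, self-contained proof. It rests on one inequality for the mean squared error of an outside observer. The proof does not need Song's assumptions that signals and equilibria are symmetric.

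\begin{flushleft}
\textbf{Keywords:} Social learning, Costly observation, Network formation, Improvement principle

\textbf{JEL Classification:} C72, D83, D85
\end{flushleft}
\end{abstract}

\section{Introduction}

Why does a record of past choices reveal the truth when looking at the record is costly? Think of firms choosing in turn between two technologies. A firm with convincing evidence of its own will not pay to survey its rivals, so its choice adds new information to the record. A firm with weaker evidence may pay, and its choice then depends on which rivals it decided to survey. An outsider cannot tell the two kinds of firm apart. To show that he eventually learns which technology is better, one must show that the second kind cannot hide the information supplied by the first.

Song \cite{Song15,Song16} formalizes this problem. Agent $n$ receives a signal about a binary state, decides whether to pay $c>0$ to see the actions of up to $K(n)$ predecessors, and guesses the state. \emph{Maximal learning} means that in the limit she is as accurate as someone who could buy the state itself for $c$. Song's main result \cite[Theorem 2]{Song15} is that, under strong private beliefs, maximal learning occurs in every equilibrium if and only if $K(n)\to\infty$.\footnote{Numbered results and descriptions of Song's proof refer to the arXiv version \cite{Song15}. I have not seen the proof printed in the journal version \cite{Song16}. Song's Theorem 1, on free observation, is a separate result and is not treated here.}

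The hard direction is sufficiency, which Song proves in three stages. The first bounds the probability of a nearly certain but wrong belief. The second shows that a long run of identical actions overturns any given belief. The third combines these in a rule for switching one's guess after such a run, and derives a contradiction from the gain to switching. The second stage uses symmetry of the signals and of the equilibrium.

I replace all three stages by one inequality. Let $v_k$ be the mean squared error of the Bayesian forecast of the state from the first $k$ actions. There is a constant $\delta>0$ such that
\[
v_n\le v_k-\delta^2v_k^2\qquad\text{whenever } n>k \text{ and } K(n)\ge k .
\]
If capacities tend to infinity, this forces $v_k\to0$, and maximal learning follows. The inequality comes from comparing agent $n$'s action with the best guess from the first $k$ actions. It does not matter whom she actually observes, so symmetry is never used. The complete proof takes about a page and a half.

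Section 2 reviews earlier work. Sections 3 and 4 set out the model and the equilibrium. Section 5 states the theorem and the key lemma, Section 6 gives two further consequences, and Section 7 concludes. The proofs are in the Appendix.

\section{Literature Review}

Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW} showed that rational agents who see all earlier actions can herd on a mistake. Smith and S{\o}rensen \cite{SS} analyzed general signals through the martingale of public beliefs, and Acemoglu et al.\ \cite{ADLO} studied exogenous networks. Kultti and Miettinen \cite{KM} introduced a cost of observing actions in a model with binary signals. Bikhchandani et al.\ \cite{BHTW} survey the field, including Song's model.

The closest work is Song \cite{Song15}. I take two ideas from it: agents with extreme signals keep supplying information, and the option of observing the first $k$ agents gives a lower bound on equilibrium payoffs. My proof of necessity is essentially Song's. For asymmetric signals, Song obtains the theorem under additional conditions on the signals or on the capacities \cite[Corollaries 2 and 3]{Song15}. Under strong private beliefs, the proof here shows that these conditions can be dropped.

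Comparing an agent with a guess she could have copied is the \emph{improvement principle} of Banerjee and Fudenberg \cite{BF} and Acemoglu et al.\ \cite{ADLO}; see Golub and Sadler \cite{GS} for an exposition. It normally shows that the agents' own accuracy rises. I apply it to an outside observer's squared error instead. Reducing a squared error by adding a multiple of a variable correlated with the residual is the standard least-squares step of energy-increment and boosting arguments. Chen \cite[Theorem 3]{Chen} also obtains learning from a quadratic lower bound on an outside observer's gain from one action, in networks where neighborhoods are drawn independently of signals. What I add is the estimate \eqref{eq:cov} below, which holds however the neighborhood depends on the signal.

\section{Model}

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ takes each value with probability $\frac12$. Agents $n=1,2,\dots$ receive signals $s_n\in S=(-1,1)$. Given $\theta$, the signals are i.i.d.\ with distribution function $F_\theta$ and a continuous positive density $f_\theta$. The \emph{private belief}
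\[
q(s)=\frac{f_1(s)}{f_0(s)+f_1(s)}
\]
is strictly increasing in $s$. Song also assumes the symmetry $f_1(s)=f_0(-s)$; I do not.

\subsection{The Sequential Decision Process}

Agents move in order. Having seen $s_n$, agent $n$ may \emph{observe}: she pays $c\in(0,\frac12)$, selects a neighborhood $B\subset\{1,\dots,n-1\}$ with $|B|\le K(n)$, and sees the actions of its members. If she does not observe, her neighborhood is empty and she pays nothing. She then chooses $a_n\in\{0,1\}$ and earns $\one\{a_n=\theta\}$, less any cost paid.

\begin{defn}
The capacity structure $\{K(n)\}$ has \textbf{infinite observations} if $K(n)\to\infty$, and \textbf{finite observations} otherwise.
\end{defn}

\subsection{Strong Private Beliefs}

Private beliefs are \emph{strong} if there are $s_*,s^*\in S$ with $q(s_*)=c$ and $q(s^*)=1-c$. I assume this throughout. Beliefs may be bounded or unbounded. Write
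\[
S_0=(-1,s_*),\qquad M=(s_*,s^*),\qquad S_1=(s^*,1).
\]
Thus $\min\{q,1-q\}$ is above $c$ on $M$ and below $c$ on $S_0\cup S_1$. The proof uses two positive constants:
\[
\eta=\min_{j\in\{0,1\}}\int_{S_1}f_j(s)\,ds,\qquad
\delta=\min_{j\in\{0,1\}}\int_{S_j}|f_1(s)-f_0(s)|\,ds .
\]

\section{Equilibrium and Learning}

\subsection{Perfect Bayesian Equilibrium}

An \emph{equilibrium} is a perfect Bayesian equilibrium in measurable pure strategies. At each signal, therefore, an agent chooses her neighborhood and her response to it so as to minimize her \emph{loss}, the probability of error plus the cost paid. I write $\Prob$ and $\E$ for probability and expectation in a given equilibrium. Song considers only symmetric equilibria, in which signals $s$ and $-s$ lead to the same neighborhood. I allow all equilibria. Equilibria exist, and so do symmetric ones when signals are symmetric.\footnote{Proceed by induction on $n$. Let agent $n$ choose the likelier state at each information set, and a best one of her finitely many neighborhoods at each signal, breaking ties by a fixed rule. With symmetric signals, do this for $s\ge0$. At $-s<0$ use the same neighborhood as at $s$, and interchange $0$ and $1$ in what she sees and does. This is optimal because, inductively, the joint law of the state and the earlier actions is invariant under that interchange.}

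\subsection{Characterization of Individual Behavior}

Only the following elementary facts about behavior are needed.

\begin{lem}\label{lem:behavior}
In every equilibrium, the following hold for agent $n$ with signal $s$.
\begin{itemize}
\item[(a)] If she does not observe, she chooses $1$ when $f_1(s)>f_0(s)$ and $0$ when $f_1(s)<f_0(s)$.
\item[(b)] If $s\in S_j$, she does not observe and chooses $j$.
\item[(c)] Let $n>k\ge1$ and $K(n)\ge k$. Let $b\in\{0,1\}$ be a function of $a_1,\dots,a_k$, and put $e=\Prob(b\ne\theta\mid s_n=s)$. If she observes, then $\Prob(a_n\ne\theta\mid s_n=s)\le e$. She does observe if $c+e<\min\{q(s),1-q(s)\}$.
\end{itemize}
\end{lem}

\subsection{Learning}

Consider a benchmark agent who can buy the state at price $c$. She buys it on $M$ and chooses $j$ on $S_j$, so she is correct with probability
\[
P^*(c)=\tfrac12F_0(s^*)+\tfrac12\bigl(1-F_1(s_*)\bigr).
\]

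\begin{defn}
\textbf{Maximal learning} occurs in an equilibrium if $\Prob(a_n=\theta)\to P^*(c)$.
\end{defn}

By Lemma \ref{lem:behavior}(b), agent $n$ acts like the benchmark agent on $S_0\cup S_1$. On $M$ the benchmark agent never errs. Hence
\begin{equation}\label{eq:gap}
P^*(c)-\Prob(a_n=\theta)=\Prob(a_n\ne\theta,\ s_n\in M).
\end{equation}

\section{Costly Learning with Strong Private Beliefs}

\begin{thm}\label{thm:main}
Suppose that private beliefs are strong. With infinite observations, maximal learning occurs in every equilibrium. With finite observations, it occurs in none.
\end{thm}

Since equilibria exist, maximal learning occurs in every equilibrium if and only if the capacity structure has infinite observations. The case of symmetric signals and symmetric equilibria is Song's Theorem 2.

The negative half holds because all members of a small neighborhood may have received the same misleading kind of extreme signal. For the positive half, consider an outsider who sees the first $k$ actions. His belief, his guess and his mean squared error are
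\[
\mu_k=\Prob(\theta=1\mid a_1,\dots,a_k),\qquad
b_k=\one\{\mu_k\ge\tfrac12\},\qquad
v_k=\E[(\theta-\mu_k)^2]=\E[\mu_k(1-\mu_k)].
\]
As a conditional expectation, $\mu_k$ has the least mean squared error among all real functions of $a_1,\dots,a_k$. In particular, $v_k$ is nonincreasing.

\begin{lem}\label{lem:key}
In every equilibrium, if $n>k\ge1$ and $K(n)\ge k$, then $v_n\le v_k-\delta^2v_k^2$.
\end{lem}

The idea is that agent $n$'s disagreement with the outsider, $a_n-b_k$, predicts his forecast error $\theta-\mu_k$. When she observes, she could have copied $b_k$, so her disagreements are right at least as often as they are wrong. When she does not observe, her disagreements reflect an independent signal. The outsider therefore gains by moving his forecast slightly in her direction whenever she disagrees with him.

\section{Discussion}

\subsection{Subsequences of Agents}

Lemma \ref{lem:key} places no condition on the capacity of anyone but agent $n$. The proof of Theorem \ref{thm:main} can thus be read with $n$ restricted to any infinite set $A$ of agents. It shows that, under strong private beliefs and in any equilibrium, $\Prob(a_n=\theta)\to P^*(c)$ along $A$ if and only if $K(n)\to\infty$ along $A$.

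\subsection{Information Diffusion}

Song also studies a variant in which observing an agent reveals the actions that she observed \cite[Proposition 8]{Song15}. The same proof covers it. Copying $b_k$ remains feasible, so both lemmas and the positive half are unchanged. In the negative half, neighbors with signals in $S_1$ have observed nobody, so they have nothing further to reveal.

\section{Conclusion}

Under strong private beliefs, Song's characterization of maximal learning follows from two facts. An agent who pays to observe is at least as accurate as any guess she could have copied, and an agent who does not pay follows her signal. Together they make an outsider's mean squared error fall to zero when capacities grow. Neither fact depends on symmetry or on the shape of the equilibrium network.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{lem:behavior}]
Without observing, it is optimal to choose the state that is likelier given $s$, and the loss is $\min\{q(s),1-q(s)\}$. This gives (a). On $S_0\cup S_1$ that loss is below $c$, which gives (b). Observing $\{1,\dots,k\}$ and choosing $b$ is feasible and has loss $c+e$, which gives both claims in (c).
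\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $\mu=\mu_k$, $b=b_k$ and $X=(\theta-\mu)(a_n-b)$. I first show that
\begin{equation}\label{eq:cov}
\E[X]\ge\delta v_k .
\end{equation}
Let $O\subset S$ be the set of signals at which agent $n$ observes.

\emph{Signals in $O$.} The definition of $b$ gives $(\frac12-\mu)(a_n-b)\ge0$. Therefore
\[
X\ge(\theta-\tfrac12)(a_n-b)=\tfrac12\bigl(\one\{b\ne\theta\}-\one\{a_n\ne\theta\}\bigr),
\]
and Lemma \ref{lem:behavior}(c) yields $\E[X\one\{s_n\in O\}]\ge0$.

\emph{Signals outside $O$.} Here $a_n$ is a function $a(s_n)$ of the signal alone. Given $a_1,\dots,a_k$, the pair $(\theta,s_n)$ has density $\mu f_1(s)$ on $\theta=1$ and $(1-\mu)f_0(s)$ on $\theta=0$. Hence
\[
\E\bigl[X\one\{s_n\notin O\}\mid a_1,\dots,a_k\bigr]
=\mu(1-\mu)\int_{S\setminus O}\bigl(f_1(s)-f_0(s)\bigr)\bigl(a(s)-b\bigr)\,ds .
\]
By Lemma \ref{lem:behavior}(a), the integrand is nonnegative. By Lemma \ref{lem:behavior}(b), the domain contains $S_{1-b}$, where the integrand equals $|f_1-f_0|$. So the integral is at least $\delta$. Taking expectations and adding the two cases proves \eqref{eq:cov}.

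Now put $t=\delta v_k$. The forecast $\mu+t(a_n-b)$ is a function of $a_1,\dots,a_n$, so it does no better than $\mu_n$. Since $|a_n-b|\le1$,
\[
v_n\le\E\bigl[(\theta-\mu-t(a_n-b))^2\bigr]\le v_k-2t\,\E[X]+t^2\le v_k-\delta^2v_k^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an equilibrium.

\emph{Infinite observations.} Let $v=\lim_k v_k$. For every $k$ there is an $n>k$ with $K(n)\ge k$, so Lemma \ref{lem:key} gives $\delta^2v_k^2\le v_k-v_n\le v_k-v$. Hence $v_k\to0$.

If $b_k\ne\theta$, then $|\theta-\mu_k|\ge\frac12$. Thus $\Prob(b_k\ne\theta)\le4v_k$, and in each state $b_k$ errs with probability at most $8v_k$. For $n>k$, the signal $s_n$ is independent of $b_k$ given $\theta$, so $\Prob(b_k\ne\theta\mid s_n=s)\le8v_k$ for every $s$.

Fix $s\in M$ and take any $k$ so large that $c+8v_k<\min\{q(s),1-q(s)\}$. For all large $n$ we have $n>k$ and $K(n)\ge k$. By Lemma \ref{lem:behavior}(c), agent $n$ then observes at $s$ and errs with probability at most $8v_k$. As $k$ can be arbitrarily large, $\Prob(a_n\ne\theta\mid s_n=s)\to0$. By bounded convergence, \eqref{eq:gap} tends to zero.

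\emph{Finite observations.} There is a $\bar K$ with $K(n)\le\bar K$ for infinitely many $n$. Take such an $n$ and a signal $s\in M$, and let $B$ be the neighborhood, possibly empty, that she selects at $s$. In either state, with probability at least $\eta^{\bar K}$, all members of $B$ have signals in $S_1$ and so choose $1$. Her response to seeing only ones is wrong in one of the two states, and each state has probability greater than $c$ given $s$. So $\Prob(a_n\ne\theta\mid s_n=s)\ge c\,\eta^{\bar K}$. Thus \eqref{eq:gap} is at least $c\,\eta^{\bar K}\,\Prob(s_1\in M)>0$ for infinitely many $n$, and maximal learning fails.
\end{proof}

\end{document}
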